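\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\U}{\mathcal U}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{Maximum Entropy of Weighted Bernoulli Sums and the Uniform-Input
Conjecture for Binary CDMA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the maximization of \(H(a_1X_1+\cdots+a_nX_n)\) over the biases of
independent Bernoulli variables, the weights being fixed positive integers.
A bound of Majani and Rumsey places every optimal bias in \((1/e,1-1/e)\).
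We prove that, up to closure, no other restriction holds for all weights:
given \(\alpha\in[1/e,1-1/e]^k\) and \(\varepsilon>0\), there are \(n\geqslant k\)
and weights for which the first \(k\) coordinates of every maximizer are within
\(\varepsilon\) of \(\alpha\) or of its mirror image \(\one-\alpha\).
The same is true of the inputs achieving the sum capacity of a binary CDMA
channel with a suitable \(\pm1\) signature matrix and sufficiently weak noise.
This disproves the conjecture of Korada and Macris, and of Alishahi et al., that
uniform inputs are optimal for every signature matrix.
We also prove the large-system form of that conjecture: for \(n\) users with
random binary or Gaussian signatures, bounded load, and Gaussian noise of fixed
variance, uniform inputs are within \(O(\sqrt{n\ln n})\) of the sum capacity with
high probability.
\end{abstract}

\begin{keyword}
Maximum entropy \sep weighted Bernoulli sums \sep Shepp--Olkin theorem \sep
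multiple-access channel \sep CDMA
\MSC[2020] 94A17 \sep 94A40 \sep 60G50
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When entropy is maximized over a convex family of distributions, the maximizer
inherits every symmetry of the problem.
Product distributions do not form a convex family, and for sums of independent
random variables the symmetry of the maximizer is a real question.
It is also an operational one, since the maximum is the sum capacity of a
noiseless multiple-access channel \citep{cover+thomas}.

In the classical cases symmetry prevails.
The entropy of a sum of independent Bernoulli variables is largest when all of
them are fair \citep{shepp+olkin,mateev}, and it is even concave in their
parameters \citep{hillion+johnson}.
For summands in \(\{0,1,2\}\), \citet{kovacevic2} found a symmetric maximizer by
conditioning on the parity of the sum.
Symmetric maximizers are also conjectured for summands in \(\{0,\ldots,r\}\)
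\citep{kovacevic} and in an interval \citep{ordentlich}.
This paper is about the simplest sums in which the alphabet changes from one
summand to the next, namely
\begin{equation}
\label{eq:sum}
S_n=a_1X_1+\cdots+a_nX_n ,
\end{equation}
where the \(a_i\) are positive integers and the \(X_i\) are independent Bernoulli
variables with biases \(p_i=\Prob(X_i=1)\).
Which bias vectors can maximize \(H(S_n)\)?

The vector version of this question has been asked in the theory of
code-division multiple access (CDMA).
There \(n\) users, whose signatures are the columns of
\(A\in\{\pm1\}^{m\times n}\), produce the output
\begin{equation}
\label{eq:cdma}
Y=m^{-1/2}A(2X-\one)+\sigma Z ,
\end{equation}
where \(\one\) is the all-ones vector and the noise \(Z\) has i.i.d.\ coordinates.
The sum capacity is the maximum of \(I(X;Y)\) over \(p_1,\ldots,p_n\).
For Gaussian noise, \citet[Section 1.2]{korada+macris} conjectured that it is
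attained at \(p_1=\cdots=p_n=1/2\).
\citet[Section 4]{alishahi} stated the conjecture for every \(A\) and every
symmetric noise density, and later work on capacity bounds and signature design
takes it as a hypothesis \citep{pad,khoozani}.
For random signatures, Korada and Macris asked for a concentration estimate
holding uniformly over the input distributions (their equation (18)).
Such an estimate is what justifies the restriction to uniform inputs in the
large-system analysis that began with \citet{tanaka}.

We obtain the following answers.
A bound valid for all binary-input channels confines each optimal bias in
\eqref{eq:sum} to \((1/e,1-1/e)\), and we show that it cannot be improved.
In fact, any finite list of numbers from this interval can be imposed on the
maximizers, to any accuracy and up to the reflection \(p\mapsto\one-p\), by a
suitable choice of \(n\) and of the weights (Theorem~\ref{thm:main}).
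The same holds for \eqref{eq:cdma} with a suitable \(A\) and small \(\sigma\), so the
conjecture above is false (Theorem~\ref{thm:cdma}).
For random binary or Gaussian signatures and Gaussian noise, on the other hand,
we prove the uniform concentration estimate, so the conjecture is true
asymptotically (Theorem~\ref{thm:random}).

The construction starts from the decomposition into residue classes used in
\citep{kovacevic,kovacevic2}, which allows sums in finite groups to be simulated
by sums of integers.
A small example in such a group has slightly biased maximizers.
The main step is then a way of merging several entropy maximization problems into
one, with prescribed priorities.
It lets us produce many slightly biased summands, align them, and build from them
a strongly asymmetric noise, to which further summands have to adapt.
Throughout, the biases vary independently of one another; for a conjecture about
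a single common bias see \citep{neunhauserer}.

The paper is arranged as follows.
Section~\ref{sec:prelim} fixes the terminology and states the known results that
we use.
Section~\ref{sec:residue} deals with residue classes and gives the initial
example.
Section~\ref{sec:merge} shows how to merge maximization problems, and
Section~\ref{sec:main} contains the main theorem.
Section~\ref{sec:cdma} is devoted to CDMA.

\section{Preliminaries}
\label{sec:prelim}

Entropies are measured in nats, \(h\) is the binary entropy function, and
\(B_m\sim\Bin(m,1/2)\).
A \emph{coin} is a Bernoulli variable, and distinct coins are always independent.
A \emph{linear statistic} of \(n\) coins is a sum \(V=\sum_i a_iX_i\) whose weights
\(a_i\) belong to an abelian group.
Its entropy is a continuous function \(H_V(p)\) of the bias vector \(p\in[0,1]^n\).
Replacing every \(X_i\) by \(1-X_i\) shows that
\begin{equation}
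\label{eq:flip}
H_V(p)=H_V(\one-p) .
\end{equation}
A tuple of linear statistics is again a linear statistic.
Weights in \(\Z^d\) can be replaced by integers without changing \(H_V\), because
\begin{equation}
\label{eq:base}
(y_1,\ldots,y_d)\mapsto y_1+ty_2+\cdots+t^{d-1}y_d
\end{equation}
is injective on the range of \(V\) when the integer \(t\) is large.

Let \(\U\) be a relatively open subset of \([0,1]^k\).
We say that a linear statistic \(V\) of \(n\geqslant k\) coins \emph{forces} \(\U\) if
\((p_1,\ldots,p_k)\in\U\) for every maximizer \(p\) of \(H_V\).
By compactness, \(H_V\) then stays a positive distance below its maximum on the set
where \((p_1,\ldots,p_k)\notin\U\).

We use four known results.
The first is needed only for \(n=2\).

\begin{theorem}[Shepp--Olkin--Mateev]
\label{thm:SOM}
For any \(n\) coins, \(H(X_1+\cdots+X_n)\leqslant H(B_n)\).
\end{theorem}

The second is due to \citet{majani+rumsey}; see also \citep{kumar}.

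\begin{theorem}[Majani--Rumsey]
\label{thm:MR}
If a discrete memoryless channel with binary input has positive capacity, then
both probabilities of its capacity-achieving input lie in \((1/e,1-1/e)\).
\end{theorem}

The last two are needed only for random signatures.
They can be found in \citep{palomar+verdu} and in \citep{talagrand,ledoux},
respectively.

\begin{theorem}[Palomar--Verd\'u]
\label{thm:PV}
Let \(\widetilde X\) be a real random vector with finitely many values, let \(Z\) be an
independent standard Gaussian vector, and let \(Y=G\widetilde X+Z\).
The gradient of \(I(\widetilde X;Y)\) with respect to the matrix \(G\) is \(G\Sigma\),
where \(\Sigma=\E\operatorname{Cov}(\widetilde X\mid Y)\).
\end{theorem}

\begin{theorem}[Concentration]
\label{thm:conc}
Let \(S\) be uniform on \(\{\pm1\}^d\), and let \(f\) be concave and \(\ell\)-Lipschitz on
\([-1,1]^d\) in the Euclidean norm.
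Then, with absolute constants \(c,C>0\),
\begin{equation}
\label{eq:conc}
\Prob\big(|f(S)-\E f(S)|\geqslant t\big)\leqslant Ce^{-ct^2/\ell^2},\qquad t>0 .
\end{equation}
The same bound holds if \(S\) is standard Gaussian and \(f\) is any
\(\ell\)-Lipschitz function on \(\mathbb R^d\).
\end{theorem}

\section{Residue classes}
\label{sec:residue}

We first show that many coins of the same weight \(g\) act as a reduction modulo
\(g\), even when their biases take part in the maximization.

\begin{lemma}
\label{lem:quotient}
Let \(V\) be a linear statistic of \(n\) coins with values in a group \(G\), let
\(g\in G\), and let \(\overline V\) be the image of \(V\) in \(G/\langle g\rangle\).
Put \(W=V+(X_{n+1}+\cdots+X_{n+M})g\).
Then, as \(M\to\infty\), uniformly in \(p\in[0,1]^n\),
\begin{equation}
\label{eq:quotient}
\max_{p'\in[0,1]^M}H_W(p,p')=H_{\overline V}(p)+H(B_Mg)+o(1) .
\end{equation}
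In particular, if \(\overline V\) forces \(\U\), then so does \(W\) for all large \(M\).
\end{lemma}

\begin{proof}
Fix a representative of each residue class.
Then \(V\) is the representative of \(\overline V\) plus \(Cg\), where \(C\) is an
integer-valued function of \(X_1,\ldots,X_n\); say \(|C|\leqslant c_0\).
With \(D=X_{n+1}+\cdots+X_{n+M}\),
\begin{equation}
H(W)=H(\overline V)+H\big((C+D)g\mid\overline V\big) .
\end{equation}
If the new coins are fair, conditioning on \(X_1,\ldots,X_n\) shows that the last
term is at least \(H(B_Mg)\).

For the upper bound, let the new coins be arbitrary.
If \(g\) has finite order \(r\), the last term is at most \(\ln r=H(B_Mg)+o(1)\).
Otherwise, the bound on the entropy of an integer-valued variable in terms of its
variance \citep{cover+thomas} shows that it is at most
\begin{equation}
H(C+D)\leqslant\frac12\ln\Big(2\pi e\Big(c_0^2+\frac M4+\frac1{12}\Big)\Big)
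=H(B_M)+o(1) ,
\end{equation}
since \(H(B_M)=\frac12\ln(\pi eM/2)+o(1)\).
\end{proof}

\begin{proposition}
\label{prop:forms}
Suppose that some linear statistic forces \(\U\).
Then \(\U\) is forced by a statistic \(AX\), where \(A\) is a matrix with entries
\(\pm1\), and also by a statistic with positive integer weights.
\end{proposition}

\begin{proof}
Repeated use of Lemma~\ref{lem:quotient} gives the following rule.
If the image of \(V\) modulo \(\langle g_1,\ldots,g_s\rangle\) forces \(\U\), then so
does a statistic obtained from \(V\) by adding coins with weights among
\(g_1,\ldots,g_s\).

The weights of the given statistic generate a quotient of some \(\Z^d\).
By the rule and \eqref{eq:base}, we may therefore assume that they are integers,
of absolute value at most \(R\geqslant1\), say.
Take the free abelian group with basis \(w,u_1,\ldots,u_R,v_1,\ldots,v_R\), and
divide it by the elements
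\begin{equation}
w+v_1,\qquad u_j+v_j\quad(1\leqslant j\leqslant R),\qquad
w+u_j+v_{j+1}\quad(1\leqslant j<R) .
\end{equation}
The quotient is \(\Z\), with \(w\mapsto1\), \(u_j\mapsto j\) and \(v_j\mapsto-j\).
Each weight lifts to a basis vector or to zero.
The rule now yields a statistic that forces \(\U\) and has weights
\(c_i\in\{0,1\}^d\), where \(d=2R+1\).

The map \((y,t)\mapsto y+t\one\) from \(\Z^{d+1}\) onto \(\Z^d\) has kernel generated
by \((-\one,1)\), and it sends \((2c_i-\one,1)\) to \(2c_i\).
Doubling all weights in \(\Z^d\) does not change the entropy.
One more application of the rule thus gives a statistic \(AX\) that forces \(\U\),
where \(A\) has entries \(\pm1\) and its last row consists of ones.
For large \(t\), the map \eqref{eq:base} turns the columns of \(A\) into positive
integers.
\end{proof}

The next proposition supplies the initial asymmetry.

\begin{proposition}
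\label{prop:seed}
There is a linear statistic of \(24\) coins, with values in
\(\Z_4^7\times\Z_8\), whose entropy is not maximized by fair coins.
\end{proposition}

\begin{proof}
For \(j=1,\ldots,8\), let \(X_j\) have bias \((1+\delta)/2\), let \(X_j'\) and \(X_j''\)
be fair, and put \(V_j=2X_j+X_j'+5X_j''\in\Z_8\).
The statistic is
\begin{equation}
V=\Big((V_j-V_8\bmod4)_{j=1}^7,\ \ V_1+\cdots+V_8\bmod8\Big) .
\end{equation}
The variable \(V_j\) takes each of the values \(1,5,6\) with probability
\((1-\delta)/8\), each of \(2,3,7\) with probability \((1+\delta)/8\), and \(0\) with
probability \(1/4\).
Write \(V_j=Y_j+4C_j\) with \(Y_j\in\{0,1,2,3\}\) and \(C_j\in\{0,1\}\).
The functions \(u(y)=4\Prob(Y_j=y)\) and
\(g(y)=4\E[(-1)^{C_j};Y_j=y]\), listed for \(y=0,1,2,3\), are
\begin{equation}
u=(1,\,1-\delta,\,1,\,1+\delta),\qquad g=(1,\,0,\,\delta,\,0) .
\end{equation}

The first component of \(V\) specifies the class \(c\) of \((Y_1,\ldots,Y_8)\) in
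\(\Z_4^8/\langle\one\rangle\).
The class determines \(\sum_jY_j\) modulo \(4\), so it leaves two possible values for
the second component.
The probabilities of these two outcomes of \(V\) have sum \(4^{-8}P_c\) and
difference \(4^{-8}F_c\), where
\begin{equation}
P_c=\sum_{y\in c}\prod_{j=1}^8u(y_j),\qquad
F_c=\sum_{y\in c}\pm\prod_{j=1}^8g(y_j) ,
\end{equation}
with signs that do not depend on \(\delta\).
Put \(\psi(x)=\ln2-h((1+x)/2)=x^2/2+O(x^4)\).
Then
\begin{equation}
\label{eq:seed-entropy}
H(V)=H(c)+\ln2-4^{-8}\sum_cP_c\,\psi(F_c/P_c) .
\end{equation}

Since \(\sum_y(u(y)-1)=0\), we have \(P_c=4+O(\delta^2)\) for every \(c\), and hence
\(H(c)=7\ln4+O(\delta^4)\).
The sum in \eqref{eq:seed-entropy} has three kinds of terms.
For the class of the zero vector, \(|F_c|=1+O(\delta^8)\) and
\begin{equation}
P_c=2+(1+\delta)^8+(1-\delta)^8=4+56\delta^2+O(\delta^4) .
\end{equation}
The derivative of \(P\psi(F/P)\) in \(P\) is \(\frac12\ln(1-F^2/P^2)\), so this class
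contributes \(4\psi(1/4)-28\delta^2\ln(16/15)+O(\delta^4)\).
Eight classes contain a vector with one entry \(2\) and all other entries \(0\).
Each has \(|F_c|=|\delta|+O(\delta^7)\) and contributes \(\delta^2/8+O(\delta^4)\).
All remaining classes have \(F_c=O(\delta^2)\) and contribute \(O(\delta^4)\).
Consequently, \(H(V)\) exceeds its value at \(\delta=0\) by
\begin{equation}
4^{-8}\Big(28\ln\frac{16}{15}-1\Big)\delta^2+O(\delta^4) .
\end{equation}
As \(\ln(16/15)>1/16\), this is positive for small \(\delta\neq0\).
\end{proof}

\section{Merging maximization problems}
\label{sec:merge}

Let \(\mathcal C_k\) be the set of functions on \([0,1]^k\) of the form
\begin{equation}
\label{eq:cone}
\Phi=\lambda_1H_{V_1}+\cdots+\lambda_sH_{V_s} ,
\end{equation}
where \(\lambda_l>0\) and the \(V_l\) are integer-valued linear statistics of the
same \(k\) coins.
We show that one statistic, involving additional coins, can imitate any such
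function.
The idea is to hide each \(V_l\) behind a random linear hash
\citep{carter+wegman} that reveals it with probability proportional to
\(\lambda_l\).

\begin{proposition}
\label{prop:merge}
If \(\Phi\in\mathcal C_k\) and the open set \(\U\) contains all maximizers of \(\Phi\),
then some linear statistic forces \(\U\).
\end{proposition}

\begin{proof}
Put \(\Lambda=\sum_l\lambda_l\), fix \(\eta\in(0,1/\Lambda)\), and let \(N\to\infty\).
By the central limit theorem and Bertrand's postulate, there are primes
\(q_l=q_l(N)\to\infty\) such that
\begin{equation}
\label{eq:primes}
\Prob(2^{B_N}<q_l)\to\eta\lambda_l,\qquad l=1,\ldots,s .
\end{equation}
For each \(l\), take \(N\) pairs of new coins \(U_{lj},U_{lj}'\) and coefficients
\(b_{l0},\ldots,b_{lN}\in\Z_{q_l}\), and define
\begin{equation}
Y_{lj}=U_{lj}+U_{lj}'\in\Z,\qquad
Z_l=b_{l0}V_l+\sum_{j=1}^Nb_{lj}U_{lj}\in\Z_{q_l} .
\end{equation}
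Write \(Y_l=(Y_{lj})_j\) and \(U_l=(U_{lj})_j\).
Our statistic is \(W=(Y_l,Z_l)_{l=1}^s\).
Let \(R_l\) be the number of indices \(j\) with \(Y_{lj}=1\).
Given \(Y_l\), the vector \(U_l\) has at most \(2^{R_l}\) possible values.
Set
\begin{equation}
\kappa=\sum_{l=1}^s\Big(NH(B_2)+\E\min\{B_N\ln2,\ \ln q_l\}\Big) .
\end{equation}

\emph{Upper bound.}
Let the original coins have biases \(p\) and the new ones biases \(p'\).
Since \(V_l\) is independent of \((Y_l,U_l)\), for any coefficients we have
\begin{equation}
\label{eq:upper-l}
H(Y_l,Z_l)\leqslant\sum_{j=1}^NH(Y_{lj})
+\E\min\{R_l\ln2+H_{V_l}(p),\ \ln q_l\} .
\end{equation}
As a function of the biases of a single pair, the right-hand side equals a
constant plus
\begin{equation}
\label{eq:pair}
H(Y_{lj})+\gamma\,\Prob(Y_{lj}=1)\ln2
\end{equation}
for some \(\gamma\in[0,1]\) that does not depend on this pair.
A fair pair maximizes \eqref{eq:pair} for \(\gamma=0\), by Theorem~\ref{thm:SOM}.
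It does so for \(\gamma=1\) as well, because \eqref{eq:pair} is then \(\ln4\) minus the
relative entropy of \(Y_{lj}\) with respect to \(B_2\).
Hence it does so for all \(\gamma\in[0,1]\).
We may therefore make the pairs fair one at a time, after which \(R_l\sim B_N\).
Now use
\(\min\{x+y,t\}\leqslant\min\{x,t\}+y\,1_{\{x<t\}}\) for \(y\geqslant0\), and sum over
\(l\).
By \eqref{eq:primes},
\begin{equation}
\label{eq:upper}
H_W(p,p')\leqslant\kappa+\eta\Phi(p)+o(1) ,
\end{equation}
uniformly in \(p\), \(p'\) and the coefficients.

\emph{Lower bound.}
Let the original coins \(X\) have biases \(p^*\) maximizing \(\Phi\), and let the new
coins be fair.
Choose the coefficients independently and uniformly, and denote the average over
them by \(\E_b\).
If a random vector \(Q\) takes at most \(t\) values in \(\Z_q^d\), with \(q\) prime, then
\begin{equation}
\label{eq:hash}
\E_bH(Q\mid b\cdot Q)\leqslant\ln(1+t/q) .
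\end{equation}
Indeed, two distinct vectors have the same product with \(b\) with probability
\(1/q\).
The set of values sharing their product with a given value thus has mean size at
most \(1+t/q\), and \eqref{eq:hash} follows from Jensen's inequality.
We also note that
\begin{equation}
\label{eq:window}
\E\min\{2^{R_l}/q_l,\ q_l/2^{R_l}\}=O(N^{-1/2}) ,
\end{equation}
because every atom of \(B_N\) has mass \(O(N^{-1/2})\).

Write \(H(W)=H(W\mid X)+I(X;W)\).
Given \(Y_l\), the vector \(U_l\) is uniform on \(2^{R_l}\) points, so \eqref{eq:hash}
gives
\begin{equation}
\begin{aligned}
\E_bH(Z_l\mid Y_l,X)&\geqslant\E\big[R_l\ln2-\ln(1+2^{R_l}/q_l)\big]\\
&=\E\min\{R_l\ln2,\ \ln q_l\}-o(1) ,
\end{aligned}
\end{equation}
where the last step uses \eqref{eq:window}.
The blocks \((Y_l,Z_l)\) are independent given \(X\), and therefore
\(\E_bH(W\mid X)\geqslant\kappa-o(1)\).

Let \(E_l\) be the event that \(l\) is the only index with \(2^{R_l}<q_l\).
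These events are disjoint and are determined by \(Y=(Y_1,\ldots,Y_s)\), which is
independent of \(X\).
By \eqref{eq:primes}, \(\Prob(E_l)\geqslant\eta\lambda_l(1-\eta\Lambda)-o(1)\).
For large \(N\), the residue of \(V_l\) modulo \(q_l\) determines \(V_l\).
Applying \eqref{eq:hash} to \(Q=(V_l,U_l)\), we get, for each value \(y\) of \(Y\) in
\(E_l\),
\begin{equation}
\E_bI(X;W\mid Y=y)\geqslant\E_bI(V_l;Z_l\mid Y=y)
\geqslant H_{V_l}(p^*)-2^{k+R_l}/q_l .
\end{equation}
Averaging over \(y\) and using \eqref{eq:window} again, we obtain
\(\E_bI(X;W)\geqslant\eta(1-\eta\Lambda)\Phi(p^*)-o(1)\).
So, for some choice of the coefficients,
\begin{equation}
\label{eq:lower}
\max H_W\geqslant\kappa+\eta(1-\eta\Lambda)\max\Phi-o(1) .
\end{equation}

By \eqref{eq:upper} and \eqref{eq:lower}, every maximizer \((p,p')\) of \(H_W\) has
\(\Phi(p)\geqslant(1-\eta\Lambda)\max\Phi-o(1)\).
This implies \(p\in\U\) if we take first \(\eta\) small and then \(N\) large.
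\end{proof}

Given \(\Phi_1,\ldots,\Phi_t\in\mathcal C_k\), put \(K_0=[0,1]^k\) and let \(K_j\) be
the set of maximizers of \(\Phi_j\) on \(K_{j-1}\).
We call the points of \(K_t\) the \emph{lexicographic maximizers} of the sequence.

\begin{corollary}
\label{cor:lex}
Every open set \(\U\) containing the lexicographic maximizers of a finite sequence
in \(\mathcal C_k\) is forced by some linear statistic.
\end{corollary}

\begin{proof}
We construct, for \(j=t,t-1,\ldots,1\), a function \(\Psi_j\in\mathcal C_k\) whose
maximizers on \(K_{j-1}\) lie in \(\U\).
Take \(\Psi_t=\Phi_t\) and \(\Psi_j=\Phi_j+\tau\Psi_{j+1}\).
As \(\tau\downarrow0\), every limit point of maximizers of \(\Psi_j\) on \(K_{j-1}\)
belongs to \(K_j\) and maximizes \(\Psi_{j+1}\) there.
It thus lies in \(\U\), and by compactness a small \(\tau>0\) will do.
Now apply Proposition~\ref{prop:merge} to \(\Psi_1\).
\end{proof}

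\section{The maximum entropy theorem}
\label{sec:main}

Two more lemmas are needed.
The first produces an unlimited supply of coins that are biased in the same
direction.

\begin{lemma}
\label{lem:supply}
There is \(\theta\in(0,1/2)\) with the following property.
For every \(L\), there are \(n\) coins, among them \(\xi_1,\ldots,\xi_L\), and a finite
sequence in \(\mathcal C_n\) such that, at each of its lexicographic maximizers,
either all \(\xi_j\) have bias \(\theta\) or all have bias \(1-\theta\).
\end{lemma}

\begin{proof}
By Propositions~\ref{prop:seed} and~\ref{prop:forms}, there is a statistic \(V\) of
some \(d\) coins, with positive integer weights, whose entropy is not maximized by
fair coins.
Let \(K\) be the set of lexicographic maximizers of
\(H_V,h(p_1),\ldots,h(p_d)\).
All these functions belong to \(\mathcal C_d\), and each \(|p_i-1/2|\) is constant on
\(K\).
At least one of the constants is nonzero.
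So some coin \(\xi\) has bias \(\theta\) or \(1-\theta\) throughout \(K\), with
\(\theta<1/2\), and by \eqref{eq:flip} both values occur.

Moreover, \(\theta>0\).
Indeed, with the other biases fixed, \(H(V)\) equals a constant plus \(I(\xi;V)\).
This mutual information vanishes when \(\xi\) is deterministic and is positive
otherwise, because no finitely supported law on \(\Z\) is invariant under a nonzero
shift.

Take \(L\) disjoint copies of these coins, and replace each function in the
sequence by its sum over the copies.
The set of lexicographic maximizers becomes \(K^L\).
Let \(\xi_j\) be the \(j\)th copy of \(\xi\), and, if \(L\geqslant2\), append the function
\(\sum_{j=2}^LH(\xi_1-\xi_j)\) to the sequence.
It remains to check that \(H(\xi_1-\xi_j)\) is strictly larger for equal biases than
for opposite ones.
Put \(x=\theta/(1-\theta)\in(0,1)\) and
\begin{equation}
\phi(x)=(x+1/x)\ln(1+x^2)-2x\ln x .
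\end{equation}
We have \(H(\xi_1-\xi_j)=2h(\theta)-H(\xi_1\mid\xi_1-\xi_j)\).
The conditional entropy is \(\theta(1-\theta)\phi(x)\) for equal biases and
\(\theta(1-\theta)\phi(1)\) for opposite ones.
Finally, on \((0,1)\),
\begin{equation}
\phi'(x)=-2\ln x-(1-x^2)\frac{\ln(1+x^2)}{x^2}\geqslant-\ln x^2-(1-x^2)>0 ,
\end{equation}
so that \(\phi(x)<\phi(1)\).
\end{proof}

The second lemma amplifies this bias, however small it is.

\begin{lemma}
\label{lem:amplify}
Let \(\theta\in(0,1/2)\), \(\alpha\in[1/e,1-1/e]\) and \(\varepsilon>0\).
There is an integer-valued linear statistic \(W\) of coins \(X,\xi_1,\ldots,\xi_L\)
such that, when all \(\xi_j\) have bias \(\theta\), every bias of \(X\) that maximizes
\(H(W)\) is within \(\varepsilon\) of \(\alpha\).
\end{lemma}

\begin{proof}
Changing the sign of the weight of \(X\) replaces \(\alpha\) by \(1-\alpha\).
After a small change of \(\alpha\), we may thus assume \(1/2<\alpha<1-1/e\).

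Let \(\Gamma\) be geometric, \(\Prob(\Gamma=j)=(1-\rho)\rho^j\) for \(j\geqslant0\), and
let \(X\) be independent of it with bias \(p\).
All positive outputs of the channel \(X\mapsto X+\Gamma\) have the same likelihood
ratio, so it is equivalent to a Z-channel, and
\begin{equation}
\label{eq:Z}
I(X;X+\Gamma)=h\big((1-p)(1-\rho)\big)-(1-p)h(\rho) .
\end{equation}
This function is strictly concave in \(p\), and its maximizer is
\begin{equation}
p(\rho)=1-\frac1{1-\rho+\rho^{-\rho/(1-\rho)}} .
\end{equation}
It tends to \(1/2\) as \(\rho\downarrow0\) and to \(1-1/e\) as \(\rho\uparrow1\).
Fix \(\rho\in(0,1)\) with \(p(\rho)=\alpha\).
The identity
\begin{equation}
\frac{1-\rho}{1-\rho z}=\exp\sum_{j\geqslant1}\frac{\rho^j}j(z^j-1)
\end{equation}
shows that \(\Gamma\) is distributed as \(\sum_jj\Pi_j\), where the \(\Pi_j\) are
independent Poisson variables with means \(\rho^j/j\).

We imitate \(\Gamma\) with coins of bias \(\theta\).
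For \(j=1,\ldots,J\), form \(M_j=\lfloor\rho^j/(j\theta^r)\rfloor\) groups of \(r\) coins
each, and call them groups of type \(j\).
The first coin of a group is its leader.
Let \(D\) be the vector of the differences between each coin and the leader of its
group.
Let \(T\) be the sum of all leaders, each multiplied by the type of its group.
Define \(W=(D,X+T)\), made integer-valued by \eqref{eq:base}.
Then
\begin{equation}
\label{eq:amplify}
H(W)=H(D,T)+I(X;X+T\mid D) ,
\end{equation}
and the first term does not depend on \(p\).

A nonzero difference within a group determines its leader.
Given \(D\), the leaders of the other groups are independent coins of bias
\(\tau=\theta^r/(\theta^r+(1-\theta)^r)\), and \(\tau\to0\) as \(r\to\infty\).
Let \(M_j'\) be the number of such undecided groups of type \(j\).
Then \(\tau M_j'\) has mean \(M_j\theta^r\to\rho^j/j\) and variance at most
\(\tau M_j\theta^r\to0\).
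Given \(D\), the variable \(T\) is a known constant plus
\(\sum_jj\Bin(M_j',\tau)\), with independent terms.
By the Poisson approximation of the binomial law, the total variation distance
between this last sum and \(\Gamma\) is at most
\begin{equation}
\sum_{j\leqslant J}\Big(\tau^2M_j'+\Big|\tau M_j'-\frac{\rho^j}j\Big|\Big)
+\sum_{j>J}\frac{\rho^j}j .
\end{equation}
The expectation of this quantity is as small as we wish if we take first \(J\) and
then \(r\) large.

If two noise variables are at total variation distance \(\delta\), then the
corresponding mutual informations with \(X\) differ by at most
\(h(\delta)+\delta\ln2\).
This is seen by coupling them optimally and conditioning on whether they agree.
Hence the last term in \eqref{eq:amplify} can be made uniformly close to
\eqref{eq:Z}, and its maximizers are then within \(\varepsilon\) of \(\alpha\).
\end{proof}

\begin{theorem}
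\label{thm:main}
Let \(S_n=a_1X_1+\cdots+a_nX_n\), where the \(X_i\) are independent Bernoulli
variables with biases \(p_i\).
\begin{enumerate}
\item[(a)] For any positive integers \(a_1,\ldots,a_n\), every maximizer of \(H(S_n)\)
lies in \((1/e,1-1/e)^n\).
\item[(b)] Let \(k\geqslant1\), \(\alpha\in[1/e,1-1/e]^k\) and \(\varepsilon>0\).
There are \(n\geqslant k\) and positive integers \(a_1,\ldots,a_n\) such that every
maximizer of \(H(S_n)\) satisfies
\begin{equation}
\label{eq:target}
\max_{i\leqslant k}|p_i-\alpha_i|<\varepsilon\qquad\text{or}\qquad
\max_{i\leqslant k}|p_i-(1-\alpha_i)|<\varepsilon .
\end{equation}
\end{enumerate}
In particular, the closure of the set of all optimal biases, over all \(n\) and all
positive integer weights, is \([1/e,1-1/e]\).
\end{theorem}

The two alternatives in \eqref{eq:target} are unavoidable, in view of
\eqref{eq:flip}.

\begin{proof}
(a) With the other biases fixed, \(H(S_n)=H(S_n-a_iX_i)+I(X_i;S_n)\), and the first
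term does not depend on \(p_i\).
At a maximizer, \(p_i\) therefore achieves the capacity of the channel
\(X_i\mapsto S_n\).
This capacity is positive, since the law of \(S_n-a_iX_i\) differs from its shift by
\(a_i\).
Theorem~\ref{thm:MR} applies.

(b) Let \(\theta\) be as in Lemma~\ref{lem:supply}.
For \(i=1,\ldots,k\), let \(W_i\) be the statistic that Lemma~\ref{lem:amplify}
provides for \(\theta\), \(\alpha_i\) and \(\varepsilon/2\).
We build it from \(X_i\) and its own set of coins \(\xi_j\).
Let \(L\) be the total number of the \(\xi_j\).
Take the coins and the sequence of functions given by Lemma~\ref{lem:supply} for
this \(L\), adjoin the coins \(X_1,\ldots,X_k\), and append the function
\(\sum_iH_{W_i}\) to the sequence.

Consider a lexicographic maximizer of the extended sequence.
The bias \(p_i\) occurs only in the last function, and there only in \(H_{W_i}\).
It therefore maximizes \(H_{W_i}\) with all other biases fixed.
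If the \(\xi_j\) all have bias \(\theta\), then \(|p_i-\alpha_i|\leqslant\varepsilon/2\)
for every \(i\leqslant k\).
Otherwise they all have bias \(1-\theta\), and \eqref{eq:flip} gives
\(|p_i-(1-\alpha_i)|\leqslant\varepsilon/2\) for every \(i\leqslant k\).
By Corollary~\ref{cor:lex}, some linear statistic forces the open set defined by
\eqref{eq:target}.
By Proposition~\ref{prop:forms}, so does one with positive integer weights.
\end{proof}

\section{On extensions to CDMA channels}
\label{sec:cdma}

We now turn to the channel \eqref{eq:cdma}.
Write \(I_A(p)\) for \(I(X;Y)\) and \(p^\circ\) for the vector
\((1/2,\ldots,1/2)\).
The sum capacity is \(\max_pI_A(p)\).

\begin{theorem}
\label{thm:cdma}
Let \(k\geqslant1\), \(\alpha\in[1/e,1-1/e]^k\) and \(\varepsilon>0\).
There is a matrix \(A\in\{\pm1\}^{m\times n}\) such that, for any law of the noise
coordinates and all sufficiently small \(\sigma>0\) (depending on \(A\) and on this
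law), every maximizer of \(I_A\) satisfies \eqref{eq:target}.

Moreover, for standard Gaussian noise there are constants \(\sigma,\beta,c>0\) and
\(\pm1\) matrices \(A\), with \(n/m=\beta\) and \(n\) arbitrarily large, for which
\begin{equation}
\label{eq:linear-gap}
\max_pI_A(p)\geqslant I_A(p^\circ)+cn .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:forms}, the set defined by
\eqref{eq:target} is forced by \(AX\) for some \(\pm1\) matrix \(A\).
We have \(I_A(p)=H(AX)-H(AX\mid Y)\).
Distinct noiseless outputs are at distance at least \(2m^{-1/2}\), so the nearest one
to \(Y\) is correct with probability at least \(\Prob(\sigma\|Z\|<m^{-1/2})\).
By Fano's inequality, \(I_A(p)\to H(AX)\) uniformly in \(p\) as \(\sigma\downarrow0\).
This proves the first claim.

For the second, fix \(A\) and \(\sigma\) for which \(p^\circ\) is not a maximizer, and
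let \(Q\) be a Hadamard matrix of order \(L=2^j\).
Then \(Q\otimes A\) has entries \(\pm1\), and
\begin{equation}
(Lm)^{-1/2}\,Q\otimes A
=\big(L^{-1/2}Q\otimes\mathrm{Id}_m\big)\big(\mathrm{Id}_L\otimes m^{-1/2}A\big) .
\end{equation}
The first factor on the right is orthogonal.
With Gaussian noise, the new channel is thus equivalent to \(L\) independent copies
of the old one, and the gap is multiplied by \(L\).
\end{proof}

A gap of the size \eqref{eq:linear-gap} does not occur for typical signatures.
\citet[Theorems 1 and 3]{korada+macris} showed that, for each fixed \(p\),
deviations of \(I_A(p)\) of order \(n\) are unlikely.
Their bounds are too weak for a union bound over all \(p\).
The point of the next proof is that the fluctuations are in fact of order one.

\begin{theorem}
\label{thm:random}
Let the noise be standard Gaussian, let \(\sigma,\beta>0\), and let
\(2\leqslant n\leqslant\beta m\).
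Suppose that the entries of \(A\) are i.i.d., either uniform on \(\{\pm1\}\) or
standard Gaussian.
There is \(C=C(\sigma,\beta)\) such that, with probability at least \(1-e^{-n}\),
\begin{equation}
\label{eq:uniform}
\sup_{p\in[0,1]^n}\big|I_A(p)-\E I_A(p)\big|\leqslant C\sqrt{n\ln n}
\end{equation}
and
\begin{equation}
\label{eq:random-gap}
\max_pI_A(p)\leqslant I_A(p^\circ)+2C\sqrt{n\ln n} .
\end{equation}
\end{theorem}

\begin{proof}
Fix \(p\) and put \(\widetilde X=2X-\one\).
For a real \(m\times n\) matrix \(G\), let
\(F(G)=I(\widetilde X;G\widetilde X+Z)\), so that
\(I_A(p)=F\big(A/(\sigma\sqrt m)\big)\).
Matrices are given the Frobenius norm.
The coordinates of \(\widetilde X\) are independent, so the matrix \(\Sigma\) of
Theorem~\ref{thm:PV} satisfies
\(0\preceq\Sigma\preceq\operatorname{Cov}\widetilde X\preceq\mathrm{Id}_n\).
Also, \(\tr(G\Sigma G^{\mathsf T})\) is the least mean squared error in estimating
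\(G\widetilde X\) from \(G\widetilde X+Z\), which is at most \(\E\|Z\|^2=m\).
Hence
\begin{equation}
\|\nabla F(G)\|^2=\tr(G\Sigma^2G^{\mathsf T})\leqslant\tr(G\Sigma G^{\mathsf T})
\leqslant m .
\end{equation}
Thus \(I_A(p)\) is a \((1/\sigma)\)-Lipschitz function of \(A\), and for Gaussian entries
\eqref{eq:conc} holds for it with \(\ell=1/\sigma\).

For binary entries we need concavity as well.
We have
\begin{equation}
F(G)=-\E\ln\sum_x\Prob(\widetilde X=x)
\exp\Big(-\tfrac12\|G(\widetilde X-x)\|^2-\langle Z,G(\widetilde X-x)\rangle\Big) .
\end{equation}
The normalized terms of the sum form the posterior law of \(\widetilde X\); let
\(\widetilde X'\) be a sample from it.
The second derivative of \(F\) in a direction \(\Delta\) equals
\(\E\|\Delta(\widetilde X-\widetilde X')\|^2\) minus the expected posterior variance
of the first derivative of the exponent.
It is therefore at most
\(2\tr(\Delta\Sigma\Delta^{\mathsf T})\leqslant2\|\Delta\|^2\).
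It follows that
\begin{equation}
A\mapsto I_A(p)-\frac{\|A\|^2}{\sigma^2m}
\end{equation}
is concave.
On \([-1,1]^{mn}\) it is Lipschitz with constant
\(\ell=1/\sigma+2\sqrt\beta/\sigma^2\), and the subtracted term is constant on the
vertices.
By Theorem~\ref{thm:conc}, \(I_A(p)\) satisfies \eqref{eq:conc} with this \(\ell\).

Now apply a union bound over the \((n^2+1)^n\leqslant e^{3n\ln n}\) vectors \(p\) whose
coordinates are multiples of \(\delta=n^{-2}\).
It gives \eqref{eq:uniform} on this grid, with the required probability.
To pass to all \(p\), write
\begin{equation}
I_A(p)=I(X_i;Y)+I\big((X_j)_{j\neq i};Y\mid X_i\big) .
\end{equation}
As a function of \(p_i\), the first term is concave and lies between \(0\) and
\(h(p_i)\), while the second is affine and lies between \(0\) and \(n\ln2\).
Changing \(p_i\) by at most \(\delta\) thus changes \(I_A(p)\) by at most
\(h(\delta)+\delta n\ln2\).
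Moving \(p\) to the grid changes it by \(O(1)\), uniformly in \(A\), and
\eqref{eq:uniform} follows.

Finally, \(\E I_A(p)\leqslant\E I_A(p^\circ)\), as observed by \citet{korada+macris}.
Indeed, the expected mutual information is concave in the law of \(\widetilde X\)
and is invariant under sign changes of its coordinates.
Together with \eqref{eq:uniform}, this gives \eqref{eq:random-gap}.
\end{proof}

We end with what is not proved here.
The sums in Theorem~\ref{thm:main} have a very large number of terms, and we do not
determine how much entropy can be gained by biasing them.
Theorem~\ref{thm:cdma} needs weak noise, and we do not know whether uniform inputs
are optimal for all signature matrices once the Gaussian noise is strong enough.
The conjectures of \citet{kovacevic} and \citet{ordentlich}, in which all summands
share one alphabet, are neither proved nor refuted by our results.
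Theorem~\ref{thm:main} does show that a reduction of them to symmetric summands
has to use more than the symmetry of each alphabet.

\end{document}
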